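# Rounding on the Standard Simplex: All Norms for Which Largest Remainders Are Optimal, and Their Maximin Distances

Claude

*Autonomous unpublished manuscript*

**Abstract** The largest remainder rule maps a point of the standard simplex in $\mathbb R^n$ to the regular grid with denominator $r$. We determine all norms for which it always returns a closest grid point. The condition is that exchanging a largest and a smallest coordinate preserves the norm of every zero-sum vector with at most $r$ negative coordinates. For $n\ge3$ this is strictly weaker than permutation invariance: on these vectors, the largest factor by which a permutation can change such a norm has order $1+\log\min\{n,r\}$. For all these norms we express the maximin distance to the grid as a finite maximum. For $\ell^p$-norms, at most two explicit candidates remain. For $1<p<2$ and fixed $r$, the maximin distance is eventually constant in $n$, with a value strictly between the asymptotic bounds of Bomze, Gollowitzer and Yıldırım.

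**Keywords** Rounding · regular grid · largest remainder method · proximal point · maximin distance

## 1 Introduction

### 1.1 Motivation and Outline

Many hard global optimization problems can be posed on the standard simplex
$$\Delta^n=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n x_i=1\Big\}.$$
A basic way to approximate them is to evaluate the objective on the regular grid $\Delta^n_r=\Delta^n\cap\frac1r\mathbb Z^n$. Once a norm is chosen, two questions arise: which grid point is closest to a given point, and how large is the *maximin distance*
$$A(n,r)=\max_{x\in\Delta^n}\ \min_{z\in\Delta^n_r}\|x-z\|\ ?$$
For the $\ell^p$-norm we write $A_p(n,r)$.

Bomze, Gollowitzer and Yıldırım [4, Thms. 1 and 2] showed that rounding up the largest fractional parts of $rx$ gives a closest point for a class of separable norms, including all $\ell^p$-norms with finite $p\geq 1$, and for $\ell^\infty$. This rule is Hamilton's method of apportionment, whose optimality properties have a long history [2, 3]. It also solves the Euclidean closest point problem in the root lattice $A_{n-1}$ [6, Chap. 20].

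The most general results we know are those of Cont and Heidari [5]. They prove optimality for all symmetric gauge norms [5, Cor. 3.10], and for sums of a common strictly convex function of the signed errors [5, Prop. 3.5]. By standard majorization theory, the latter result covers every permutation invariant norm. Related work treats the feasible sets that admit such simultaneous optima [9, 11].

Here we characterize the norms. Theorem 1 gives a necessary and sufficient condition for each $n$ and $r$, so the class of norms cannot be enlarged further. The condition involves only the extreme coordinates of a vector. In this respect it resembles Property (A), which Albiac and Wojtaszczyk [1] introduced to characterize optimal greedy $m$-term approximation. Theorems 2 and 3 determine, up to absolute constants, how far the resulting norms can be from permutation invariance. This distance is unbounded as $n$ and $r$ grow.

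Explicit values of $A_p(n,r)$ were obtained in [4] for $p\in\{1,2,\infty\}$; for fine grids, see also Reznik [10]. For $1<p<2$ and $\frac1p+\frac1q=1$, the results of [4, Thms. 4 and 6] are
$$r^{-1/q}\le\liminf_{n\to\infty}A_p(n,r)\le\limsup_{n\to\infty}A_p(n,r)\le2^{1/p}r^{-1/q}.\tag{1}$$
We give a finite formula for $A(n,r)$ for every norm in our class. For $\ell^p$-norms with $1<p<\infty$, a reduction of this kind already occurs in the proof of [4, Lemma 3]. We evaluate the maximum, and thereby close the gap in (1).

Section 2 contains the characterization, and Section 3 the bounds on asymmetry. Section 4 treats the maximin distance for general norms, and Section 5 for $\ell^p$-norms. Section 6 records the consequences for grid search.

### 1.2 Notation

Throughout, $n\ge2$ and $r\ge1$ are integers, $[k:m]=\{k,\dots,m\}$, and
$$\mathbb N^n_r=r\Delta^n_r,\qquad \kappa=\min\{r,\lfloor n/2\rfloor\}.$$
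The unit vectors are $e_1,\dots,e_n$. For $K\subseteq[1:n]$, put $e_K=\sum_{i\in K}e_i$ and $x(K)=\sum_{i\in K}x_i$.

Let $H$ be the space of vectors in $\mathbb R^n$ with coordinate sum zero. Only the restriction of a norm to $H$ matters, so norms are defined on $H$ unless stated otherwise. Let $H_r$ be the closed cone of vectors in $H$ with at most $r$ negative coordinates.

For $d\in H$, put $\omega(d)=\max_i d_i-\min_i d_i$. If $d\ne0$, we call $(i,j)$ an *extreme pair* of $d$ when $d_i$ is a largest and $d_j$ a smallest coordinate. In that case $d_i>0>d_j$. The map $\sigma_{ij}$ exchanges coordinates $i$ and $j$.

For disjoint nonempty sets $I,J\subseteq[1:n]$, define
$$w(I,J)=\frac{|J|\,e_I-|I|\,e_J}{|I|+|J|}=\frac{|J|}{|I|+|J|}\,e_{I\cup J}-e_J .$$
This vector lies in $H$, has $\omega=1$, and is negative exactly on $J$.

## 2 The Norms for Which the Rounding Rule Is Exact

We work with $y=rx\in r\Delta^n$. The fractional parts $s_i=y_i-\lfloor y_i\rfloor$ add up to an integer $k(y)$. A *rounding* of $y$ is a vector $m\in\mathbb N^n_r$ obtained by choosing $k(y)$ indices with largest $s_i$, putting $m_i=\lfloor y_i\rfloor+1$ there, and putting $m_i=\lfloor y_i\rfloor$ elsewhere. Ties may be broken arbitrarily. A point $u\in\mathbb N^n_r$ is *proximal* to $y$ if it minimizes $\|y-u\|$ over $\mathbb N^n_r$.

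**Lemma 1** *Let $y\in r\Delta^n$ and $m\in\mathbb N^n_r$.*

*(a) We have $y-m\in H_r$.*

*(b) The vector $m$ is a rounding of $y$ if and only if $\omega(y-m)\le1$. If $\omega(y-m)<1$, it is the only rounding.*

*Moreover, every $d\in H_r$ with $\omega(d)\le1$ is the difference between some point of $r\Delta^n$ and one of its roundings.*

*Proof* Put $d=y-m$. If $d_j<0$, then $m_j\ge1$. This can happen for at most $r$ indices, which proves (a).

If $m$ is a rounding, there is a threshold $\tau$ with $s_i\ge\tau$ at the indices rounded up and $s_i\le\tau$ at the others. All coordinates of $d$ then lie in $[\tau-1,\tau]$.

Conversely, let $\omega(d)\le1$. Since $d\in H$, we have $|d_i|<1$ for all $i$. Thus $m_i=\lfloor y_i\rfloor$ and $s_i=d_i$ where $d_i\ge0$, while $m_j=\lfloor y_j\rfloor+1$ and $s_j=1+d_j$ where $d_j<0$. The sum constraint shows that there are $k(y)$ indices of the second kind. For such $i$ and $j$ we have $s_j-s_i\ge1-\omega(d)$, which gives both claims in (b).

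Finally, given $d\in H_r$ with $\omega(d)\le1$, choose $m\in\mathbb N^n_r$ with $m_j\ge1$ wherever $d_j<0$. Then $m+d\in r\Delta^n$, and (b) applies. □

**Theorem 1** *For any norm on $H$ and any $r\ge1$, the following are equivalent.*

*(a) Every $y\in r\Delta^n$ has a rounding that is proximal to $y$.*

*(b) For every $y\in r\Delta^n$, all roundings are proximal to $y$.*

*(c) For every $d\in H_r\setminus\{0\}$ and every extreme pair $(i,j)$ of $d$,*
$$\|\sigma_{ij}d\|=\|d\|.\tag{2}$$

*Proof* Assume (a), and let $m$ be a rounding of $y$. For $0\le t<1$, the point $m+t(y-m)\in r\Delta^n$ has $m$ as its only rounding, by Lemma 1. Hence $m$ is proximal to that point. Letting $t\to1$ gives (b).

Assume (b). To prove (2), scale $d$ so that $\omega(d)=1$, and write $d=y-m$ as in Lemma 1. Since $d_j<0$, we have $m_j\geq1$, so $m'=m+e_i-e_j\in\mathbb N^n_r$. From $d_i-d_j=1$ we get $y-m'=\sigma_{ij}d$. Thus $m$ and $m'$ are both roundings of $y$. Both are proximal, and (2) follows.

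Assume (c). Among the points proximal to $y$, choose $u$ with the least Euclidean distance to $y$, and put $d=y-u\in H_r$. Suppose that $\omega=\omega(d)>1$, and let $(i,j)$ be an extreme pair of $d$. As before, $u'=u+e_i-e_j\in\mathbb N^n_r$, and
$$y-u'=\Big(1-\frac1\omega\Big)d+\frac1\omega\,\sigma_{ij}d .$$
By (2) and convexity, $u'$ is also proximal. However,
$$\|y-u'\|_2^2=\|d\|_2^2-2(\omega-1)<\|d\|_2^2,$$
contrary to the choice of $u$. So $\omega(d)\le1$, and $u$ is a rounding of $y$. □

We call a norm *$r$-exact* if it satisfies these conditions. Every permutation invariant norm is $r$-exact for all $r$, which recovers the results on norms quoted in the introduction. The theorem also shows how exactness depends on the mesh size.

**Corollary 1**

*(a) Every $(r+1)$-exact norm is $r$-exact. Every $\lfloor n/2\rfloor$-exact norm is $r$-exact for all $r$.*

*(b) If $r<\lfloor n/2\rfloor$, some $r$-exact norm is not $(r+1)$-exact.*

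*(c) If $n\ge3$, some norm on $H$ is $r$-exact for all $r$ and is not permutation invariant.*

*Proof* For (a), note that $H_r\subseteq H_{r+1}$, and that for each $d\in H$ at least one of $d$ and $-d$ lies in $H_{\lfloor n/2\rfloor}$.

For (b) and (c), take $a\in H$ with $\|a\|_2=1$ and with distinct nonzero coordinates. Let $(i,j)$ be its extreme pair, and put $b=\sigma_{ij}a$.

In (b), let $a$ have exactly $r+1$ negative coordinates. Since $n\ge2r+2\geq4$, we have $\pm a\notin H_r$ and $b\ne\pm a$. For small $\varepsilon>0$, the norm
$$\max\{\|d\|_2,\ (1+\varepsilon)|a^\top d|\}$$
therefore agrees with the Euclidean norm on the closed cone $H_r$ and at $b$. It satisfies (2) on $H_r$, but violates (2) at $a\in H_{r+1}$.

In (c), use the norm
$$\max\{\|d\|_2,\ (1+\varepsilon)|a^\top d|,\ (1+\varepsilon)|b^\top d|\}.$$
It is invariant under $\sigma_{ij}$. For small $\varepsilon$, it differs from the Euclidean norm only at vectors whose only extreme pair is $(i,j)$ or $(j,i)$. For any other extreme pair, both sides of (2) thus equal $\|d\|_2$. Finally, $a$ has $n!\ge6$ distinct permutations, so one of them differs from $\pm a$ and $\pm b$. For small $\varepsilon$ it has norm $1$, whereas $a$ has norm $1+\varepsilon$. □

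## 3 The Asymmetry of Exact Norms

The examples in Corollary 1 are small perturbations of the Euclidean norm. We now determine how asymmetric an $r$-exact norm can be on $H_r$, the cone that contains all vectors $x-z$ with $x\in\Delta^n$ and $z\in\Delta^n_r$. The following decomposition will be used again in Section 4.

**Lemma 2** *Let $d\in H_r\setminus\{0\}$. There are vectors $d=d^0,d^1,\dots,d^L=0$ in $H_r$ such that the numbers $\omega_l=\omega(d^l)$ strictly decrease and*
$$d^l-d^{l+1}=(\omega_l-\omega_{l+1})\,w(I_l,J_l)\qquad(0\le l<L).\tag{3}$$
*Here $I_l$ and $J_l$ are the index sets of the largest and the smallest coordinates of $d^l$. In particular, $|J_l|\le r$.*

*Proof* Given $d^l\ne0$, consider $d^l-t\,w(I_l,J_l)$ as $t$ increases from zero. The common value on $I_l$ falls, the common value on $J_l$ rises, and their difference is $\omega_l-t$. Stop when one of them first meets another coordinate, or when they meet each other. This defines $d^{l+1}$ and gives (3).

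Either $d^{l+1}=0$, or $I_{l+1}\supseteq I_l$ and $J_{l+1}\supseteq J_l$ with at least one strict inclusion. So the process terminates. A negative coordinate of $d^l$ lies outside $I_l$, and hence has never been lowered. It was therefore negative in $d$, which shows that $d^l\in H_r$. □

Repeated use of (2) gives the following property of an $r$-exact norm.

**(P)** If $d\in H_r\setminus\{0\}$ takes its maximum exactly on $I$ and its minimum exactly on $J$, then every permutation of the coordinates in $I\cup J$ preserves $\|d\|$.

For $k\in[1:\kappa]$, define
$$D(k)=\max\{\|e_K-e_{K'}\|:\ K,K'\subseteq[1:n],\ |K|=|K'|=k\}.$$
The sets may overlap, so $D(1)\le D(k)$. The triangle inequality gives $D(k)\le kD(1)$.

**Lemma 3** *Let the norm be $r$-exact. If $I,J$ are disjoint and nonempty, and $k=\min\{|I|,|J|\}\le r$, then*
$$\|w(I,J)\|\le D(k)\le12\,\|w(I,J)\|.$$

*Proof* Since $w(J,I)=-w(I,J)$, we may assume $|J|=k$. Put $S=I\cup J$ and $\nu=\|w(I,J)\|$. The vector $w(I,J)$ is the average of $e_K-e_J$ over the $k$-subsets $K$ of $S$. This proves the first inequality.

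By (P), all vectors $\frac{k}{|S|}e_S-e_K$, with $K$ a $k$-subset of $S$, have norm $\nu$. Hence
$$\|e_K-e_{K'}\|\le2\nu\qquad\text{for all $k$-subsets }K,K'\text{ of }S.\tag{4}$$

Now let $K$ be a $k$-subset of $[1:n]$ with $C=K\setminus S\ne\emptyset$. As $|S|\geq 2k$, we have $|S\setminus K|\ge k+|C|\ge2|C|$. Choose disjoint sets $C',C''\subseteq S\setminus K$, each of size $|C|$. Applying (4) to $K'=(K\cap S)\cup C'$ and $(K\cap S)\cup C''$ gives $\|e_{C''}-e_{C'}\|\le2\nu$.

Consider
$$z=-2e_C+e_{C'}+e_{C''},\qquad z'=e_C-2e_{C'}+e_{C''}.$$
Both vectors lie in $H_r$, and $\|z\|=\|z'\|$ by (P). Therefore
$$\|z\|=2\|z'\|-\|z\|\le\|2z'+z\|=3\|e_{C''}-e_{C'}\|\le6\nu .$$
It follows that $\|e_K-e_{K'}\|=\frac13\|z'-z\|\le4\nu$. Together with (4), this gives $\|e_K-e_J\|\le6\nu$ for every $k$-subset $K$ of $[1:n]$. Thus $D(k)\le12\nu$. □

The next proof sums over levels, in the spirit of the comparison between quasi-greedy bases and Lorentz sequence spaces in [12].

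**Theorem 2** *If a norm is $r$-exact, then for every $d\in H_r$ and every permutation $\pi$ of the coordinates,*
$$\|\pi d\|\le24\,(1+\ln\kappa)\,\|d\|.$$

*Proof* Let $d\neq0$. Apply Lemma 2, and write $w_l=w(I_l,J_l)$ and $k_l=\min\{|I_l|,|J_l|\}\le\kappa$.

Averaging $d^l$ over all permutations of $I_l\cup J_l$ gives $d^l-\omega_lw_l$. By (P), this vector has norm at most $\|d^l\|$. Since $d^{l+1}$ lies on the segment joining it to $d^l$, the norms $\|d^l\|$ are nonincreasing. The triangle inequality now gives
$$\omega_l\|w_l\|\le2\|d^l\|\le2\|d\|.$$
By Lemma 3, we obtain the two bounds
$$D(k_l)\le\frac{24\|d\|}{\omega_l},\qquad D(k_l)\le\kappa D(1)\le\kappa D(k_0)\le\frac{24\kappa\|d\|}{\omega_0}.$$
The same lemma gives $\|\pi w_l\|\le D(k_l)$. Summing (3), we conclude that
$$\|\pi d\|\le\sum_{l<L}(\omega_l-\omega_{l+1})D(k_l)\le24\|d\|\int_0^{\omega_0}\min\Big\{\frac1t,\frac{\kappa}{\omega_0}\Big\}\,dt=24(1+\ln\kappa)\|d\|.\qquad\square$$

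The logarithm is necessary. Our example is defined by functionals that consist of a flat part and a position-dependent part. Functionals of this type are used to renorm greedy bases in [7]; nonsymmetric bases with Property (A) are constructed in [8].

**Theorem 3** *For every $n\ge3$ there is a norm on $\mathbb R^n$ that is $r$-exact for all $r$ and has the following property. For each integer $m$ with $1\le m\le n/3$, there are a nonzero $d\in H_m$ and a permutation $\pi$ such that*
$$\|\pi d\|\ge\frac{\ln(m+1)}{12}\,\|d\|.$$

*Proof* Put $a_l=\sqrt l-\sqrt{l-1}$ for $l\in[1:n]$. This sequence decreases, so $a(K)\le\sqrt{|K|}$ for all $K$. Let $\mathcal F$ be the set of all $f\in\mathbb R^n_+$ such that

- $f(K)\le\sqrt{|K|}$ for all $K\subseteq[1:n]$, and
- $f_l\le a_l$ whenever $f_l<\max_h f_h$.

This set is compact, and it contains $a$ and all unit vectors. For $x\in\mathbb R^n_+$, let $\Phi(x)=\max_{f\in\mathcal F}f^\top x$. The function $\Phi$ is monotone and sublinear, and $\Phi(x)\ge\max_l x_l$. Hence
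$$\|d\|=\Phi(d^+)+\Phi(d^-)$$
is a norm, where $d^+$ and $d^-$ are the positive and negative parts of $d$.

We claim that
$$\Phi(\sigma_{ij}x)=\Phi(x)\qquad\text{if }x\in\mathbb R^n_+,\quad x_i=\max_l x_l>0,\quad x_j=0.\tag{5}$$
Let $f\in\mathcal F$ attain $\Phi(x)$. By continuity, some $t\in[f_i,\max_l f_l]$ satisfies
$$t-f_i=\sum_{l\ne i}(f_l-t)^+.$$
Define $f'_i=t$ and $f'_l=\min\{f_l,t\}$ for $l\ne i$. This moves weight to a largest coordinate of $x$, so $f'^\top x\ge f^\top x$.

We check that $f'\in\mathcal F$. Its largest coordinate is $t$. If $f'_l<t$, then $f'_l=f_l<\max_h f_h$, so $f'_l\le a_l$. For the first condition, put $U=\{l:f_l>t\}$ and distinguish three cases.

- If $i\notin K$, then $f'(K)\le f(K)$.
- If $U\cup\{i\}\subseteq K$, then $f'(K)=f(K)$.
- Otherwise, replace $i$ in $K$ by an element of $U\setminus K$. This changes neither $|K|$ nor $f'(K)$, and leads to the first case.

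Now set the $j$-th coordinate of $f'$ to zero, and then exchange coordinates $i$ and $j$. The result lies in $\mathcal F$, and its inner product with $\sigma_{ij}x$ is $f'^\top x$. Thus $\Phi(\sigma_{ij}x)\ge\Phi(x)$. The same argument applied to $\sigma_{ij}x$ gives the reverse inequality, proving (5).

If $(i,j)$ is an extreme pair of $d\in H\setminus\{0\}$, then (5) applies to $d^+$. It also applies to $d^-$, with $i$ and $j$ interchanged. So (2) holds, and the norm is $r$-exact for all $r$.

It remains to estimate the asymmetry. If $f\in\mathcal F$ takes its maximum exactly on $K$, this maximum is at most $|K|^{-1/2}$. Consequently,
$$\Phi(x)\le\max_{K\ne\emptyset}\frac{x(K)}{\sqrt{|K|}}+a^\top x .$$
Let $d\in H_m$ have entries $a_1,\dots,a_m,-a_1,\dots,-a_m$ in positions $m+1,\dots,3m$, and zeros elsewhere. Then $\Phi(d^\pm)\le1+a_{m+1}\sqrt m\le\frac32$, so $\|d\|\le3$. If $\pi$ moves the positive entries, in order, to positions $1,\dots,m$, then
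$$\|\pi d\|\ge a^\top(\pi d)^+=\sum_{l=1}^m a_l^2\ge\sum_{l=1}^m\frac1{4l}\ge\frac14\ln(m+1).\qquad\square$$

Taking $m=\min\{r,\lfloor n/3\rfloor\}$ shows that, for $n\geq3$, the best factor in Theorem 2 has order $1+\ln\min\{n,r\}$. In particular, the norms covered by Theorem 1 cannot all be approximated by permutation invariant norms within a factor independent of $n$.

## 4 The Maximin Distance for General Norms

For an arbitrary norm, let $R(n,r)$ be the largest value of $\frac1r\|y-m\|$, where $y\in r\Delta^n$ and $m$ is a rounding of $y$. Then $A(n,r)\le R(n,r)$, with equality for $r$-exact norms.

**Theorem 4** *For every norm on $H$,*
$$R(n,r)=\frac1r\max\big\{\|w(I,J)\|:\ I,J\subseteq[1:n]\text{ disjoint and nonempty},\ |J|\le r\big\}.\tag{6}$$
*The maximum is attained with $|J|=r$ or with $I\cup J=[1:n]$. If the norm is $r$-exact, then (6) is the maximin distance $A(n,r)$.*

*Proof* By Lemma 1, the vectors $y-m$ in question are exactly the $d\in H_r$ with $\omega(d)\le1$. They include all vectors $w(I,J)$ in (6). Conversely, Lemma 2 writes each such $d\neq0$ as a nonnegative combination of those vectors, with total weight $\omega(d)\le1$. This proves (6).

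If $h\notin I\cup J$ and $v=|I|+|J|$, then
$$w(I,J)=\frac{|I|}v\,w(I\cup\{h\},J)+\frac{|J|}v\,w(I,J\cup\{h\}).\tag{7}$$
When $|J|<r$, both vectors on the right are admissible in (6), and one of them has norm at least $\|w(I,J)\|$. So a maximizing pair with largest union has $|J|=r$ or $I\cup J=[1:n]$. □

The vectors with $I\cup J=[1:n]$ are the vertices of the Euclidean Voronoi cell of $A_{n-1}$ [6, Chap. 21], used in [10]. The other vectors account for the boundary of the simplex. Section 5 shows that they cannot be omitted.

Formula (6) is also useful when the rule is not exact. A norm on $\mathbb R^n$ is *monotone* if $\|x\|\le\|x'\|$ whenever $|x_i|\le|x'_i|$ for all $i$. Weighted $\ell^p$-norms are examples.

**Corollary 2** *For a monotone norm, let $M=\max\{\|e_S\|: S\subseteq[1:n],\ |S|\text{ even},\ |S|\le2r\}$. Then*
$$\frac M{2r}\le A(n,r)\le R(n,r)\le\frac Mr .$$

*Proof* Each $w(I,J)$ in (6) is an average of vectors $e_K-e_J$ with $|K|=|J|\le r$. These have entries in $\{0,\pm1\}$ and supports of even size at most $2r$, which gives the upper bound.

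For the lower bound, let $|S|=2k\le2r$ and $y=\frac12e_S+(r-k)e_1\in r\Delta^n$. Every integer vector differs from $y$ by at least $\frac12$ in each coordinate of $S$. □

## 5 Exact and Asymptotic Values for the $\ell^p$-Norms

For $p=\infty$, formula (6) immediately gives the known value $\frac1r(1-\frac1n)$. Now let $1\le p<\infty$. Following [4], put
$$\varphi_p(t)=t(1-t)^p+(1-t)t^p,\qquad\beta_p(t)=\varphi_p(t)/t .$$
If $|J|=k$ and $|I\cup J|=v$, then
$$\|w(I,J)\|_p^p=v\,\varphi_p(k/v)=k\,\beta_p(k/v).\tag{8}$$
For $0<t\le\frac12$ and $u=t/(1-t)\in(0,1]$, differentiation gives
$$\begin{aligned}\beta_p'(t)&=(1-t)^{p-1}g_p(u),&\qquad g_p(u)&=(p-1)u^{p-2}-u^{p-1}-p,\\ \varphi_p'(t)&=(1-t)^p\,h_p(u),&h_p(u)&=1-pu+pu^{p-1}-u^p.\end{aligned}$$

**Lemma 4** *The following hold on the interval $0<t\le\frac12$.*

*(a) If $p=1$ or $p\ge2$, then $\beta_p$ is decreasing. If $1<p<2$, then $g_p$ has a unique zero $u_p\in(0,1)$. In this case $\beta_p$ strictly increases up to $t_p=u_p/(1+u_p)$ and strictly decreases afterwards.*

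*(b) If $1\le p\le3$, then $\varphi_p$ is nondecreasing. If $p>3$, then $h_p$ has a unique zero $u_p\in(0,1)$. In this case $\varphi_p$ strictly increases up to $t_p=u_p/(1+u_p)$ and strictly decreases afterwards.*

*Proof* We have $g_1=-2$, and $g_p<-1$ on $(0,1]$ for $p\ge2$. For $1<p<2$, the function $g_p$ strictly decreases from $+\infty$ to $g_p(1)=-2$. This proves (a).

For $1\le p\le2$, we have $h_p(u)=(1-u^p)+p(u^{p-1}-u)\ge0$. For $p>2$, we use
$$h_p(0)=1,\quad h_p(1)=0,\quad h_p'(1)=p(p-3),\quad h_p''(u)=p(p-1)u^{p-3}(p-2-u).$$
If $2<p\le3$, then
$$h_p'(u)\le h_p'(p-2)=p\big[(p-2)^{p-2}-1\big]\le0,$$
so $h_p\ge h_p(1)=0$. If $p>3$, then $h_p$ is strictly convex on $[0,1]$ and $h_p'(1)>0$. It therefore has exactly one zero in $(0,1)$, where its sign changes from positive to negative. □

**Theorem 5** *Let $n\ge2$ and $r\ge1$, and let $t_p$ be as in Lemma 4.*

*(a) If $p=1$, or $2\le p\le3$, or both $1<p<2$ and $n\le2r$, then*
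$$A_p(n,r)=\frac1r\big[n\,\varphi_p(\kappa/n)\big]^{1/p}.$$

*(b) If $1<p<2$ and $n>2r$, then*
$$A_p(n,r)=r^{-1/q}\max\{\beta_p(r/v_-),\ \beta_p(r/v_+)\}^{1/p},$$
*where $v_-=\min\{n,\lfloor r/t_p\rfloor\}$ and $v_+=\min\{n,\lceil r/t_p\rceil\}$.*

*(c) If $3<p<\infty$, then*
$$A_p(n,r)=\frac1r\big[n\max\{\varphi_p(k_-/n),\ \varphi_p(k_+/n)\}\big]^{1/p},$$
*where $k_-=\min\{\kappa,\lfloor nt_p\rfloor\}$ and $k_+=\min\{\kappa,\lceil nt_p\rceil\}$.*

*Proof* By Theorem 4, $[rA_p(n,r)]^p$ is the maximum of (8) over $1\le k\le r$ and $k<v\le n$. Since $\varphi_p(t)=\varphi_p(1-t)$, we may replace $k$ by $v-k$ whenever the latter is smaller. So it suffices to consider $k\le v/2$, which implies $k\le\kappa$.

If $p=1$ or $p\ge2$, Lemma 4(a) shows that $v=n$ is optimal for each such $k$. Lemma 4(b) then identifies the best $k$. This proves (c) and the first two cases of (a).

Let $1<p<2$. Choose a maximizing pair with $v$ as large as possible and $k\le v/2$. By (7), either $v=n$, or $k=r$ and $2r\le v<n$. When $v=n$, Lemma 4(b) allows us to take $k=\kappa$. If $n\le2r$, only this alternative occurs, which completes (a).

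If $n>2r$, then $\kappa=r$, and the two alternatives together give
$$[rA_p(n,r)]^p=r\max_{v\in[2r:n]}\beta_p(r/v).$$
Since $r/t_p>2r$, assertion (b) follows from Lemma 4(a). □

In particular, the lower bound in [4, Thm. 3], which uses only $v=n$, is an equality for all finite $p\ge2$. For $1<p<2$ it is strict once $n>\lceil r/t_p\rceil$. We can now replace both bounds in (1) by the exact value.

**Corollary 3** *Let $1<p<2$ and $c_p=\beta_p(t_p)^{1/p}$. For all $n\ge r/t_p$, we have $A_p(n,r)=c_{p,r}\,r^{-1/q}$, where*
$$c_{p,r}=\max\Big\{\beta_p\Big(\frac r{\lfloor r/t_p\rfloor}\Big),\ \beta_p\Big(\frac r{\lceil r/t_p\rceil}\Big)\Big\}^{1/p}.$$
*Moreover,*
$$1<c_{p,r}\le c_p<2^{2/p-1}<2^{1/p},\qquad\lim_{r\to\infty}c_{p,r}=c_p .$$

*Proof* The formula is Theorem 5(b). The function $\beta_p$ tends to $1$ at zero and strictly increases on $(0,t_p]$, so $c_{p,r}>1$. Lemma 4(a) gives $c_{p,r}\le c_p$, and continuity gives the limit. Finally, concavity of $t^{p-1}$ yields
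$$\beta_p(t)=(1-t)\big[t^{p-1}+(1-t)^{p-1}\big]<2^{2-p}\qquad(0<t<1).\qquad\square$$

For example, if $p=\frac32$, then $\sqrt{u_p}=(\sqrt{17}-3)/4$, $t_p\approx0.0731$ and $c_p\approx1.093$. The constants in (1) are $1$ and $2^{2/3}\approx1.587$.

## 6 Consequences for Approximation

For a continuous function $f$ on $\Delta^n$, let $f^*$ be its minimum and $f_r^*$ its minimum over $\Delta^n_r$. The standard relation between Lipschitz constants and the maximin distance turns our formulas into sharp error bounds for grid search.

**Corollary 4** *For an $r$-exact norm, the largest value of $f_r^*-f^*$ over all $L$-Lipschitz functions on $\Delta^n$ is $L$ times the right-hand side of (6). It is attained by a convex function. For the $\ell^p$-norm with $1<p<2$, the bound*
$$f_r^*-f^*\le c_p\,L\,r^{-1/q}$$
*holds for all $n$ and $r$, and $c_p$ is the smallest constant with this property.*

*Proof* Rounding a minimizer of $f$ gives $f_r^*-f^*\le L\,A(n,r)$. Equality holds for $f(x)=L\|x-\bar x\|$, where $\bar x$ attains the maximin distance. Theorem 4 now gives the first two claims.

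For $1<p<2$, the value (8) with $k\le\min\{r,v/2\}$ is at most $r\beta_p(t_p)$. Hence $A_p(n,r)\le c_pr^{-1/q}$ for all $n$ and $r$. Corollary 3 shows that no smaller constant suffices. □

For $1<p<2$, this replaces the factor $2^{1/p}$ in the estimate [4, (20)], stated there for large $n$, by the optimal constant valid in every dimension.
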